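\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide,hyperref}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\sprod}[2]{\langle #1, #2 \rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Robust Multigrid Convergence for the
Subspace Corrected Mass Smoother}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Hofreither and Takacs:
the two-grid method with their subspace corrected mass smoother converges
uniformly in the mesh size and the spline degree. As in their work, the
problem is $-\Delta u+u=f$ on $(0,1)^d$ with Neumann boundary conditions,
discretized by tensor product splines of maximum smoothness on a uniform grid.
The proof needs neither the $H^1$-stability of the splitting behind the
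smoother nor any approximation property of its subspaces. The multivariate
coarse-grid estimate, previously obtained by duality and induction on $d$,
follows from a comparison of signs and Parseval's identity.

All constants are explicit. For the smoother parameter $\sigma=12h^{-2}$, any
damping parameter $0<\tau\le 1/2$ and any number $\nu\ge1$ of smoothing steps,
the squared energy norm of the error is reduced at least by the factor
$(2+15d)/(2+15d+2\tau\nu)$. The same bound holds for the V-cycle and the
W-cycle.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}
\label{sec:intro}

In Isogeometric Analysis \cite{HCB}, partial differential equations are
discretized with smooth splines, often of high degree. A solver for the
resulting linear systems is called robust if its convergence rate is bounded
away from one uniformly in the mesh size $h$ and the degree $p$. Multigrid
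methods with classical smoothers achieve this for $h$, but not for $p$.

Takacs and Takacs \cite{TT} found a large subspace $S_0$ of the univariate
spline space in which an inverse inequality and an approximation error
estimate hold uniformly in $p$. This led to a robust multigrid method in one
and two dimensions \cite{HTZ}. Hofreither and Takacs \cite{HT} then used $S_0$
to split the $d$-variate spline space into $2^d$ subspaces and built an
additive smoother on this splitting, now known as the subspace corrected mass
smoother. Their main result \cite[Theorem~10]{HT} is that the corresponding
two-grid method is robust in every dimension $d$.

Besides the inverse inequality and abstract multigrid theory, their proof
has four parts:
\begin{enumerate}
\item[(a)] approximation error estimates for two projectors into $S_0$
  \cite[Theorem~3]{HT};
\item[(b)] the $H^1$-stability of the splitting, in one and then in several
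  dimensions \cite[Theorems~4--6]{HT};
\item[(c)] the transfer of bounds from the subspaces to the whole space
  \cite[Lemmas~8 and~9]{HT};
\item[(d)] an $L_2$-estimate for the coarse-grid projector, lifted from one to
  $d$ dimensions by an induction which passes back and forth, by duality, to
  discrete $H^2$-norms \cite[Lemmas~7 and~11]{HT}.
\end{enumerate}
The univariate approximation theory has since become much simpler. Sande, Manni
and Speleers \cite{SMS19,SMS20} replaced the Fourier analysis of \cite{TT} by an
induction on the degree, which also applies to reduced spline spaces. The later
analyses of the smoother that we know of retain the other parts. The
multi-patch theory in \cite{T18} takes the smoother bounds from \cite{HT} and
derives its coarse-grid estimate, for $d=2$, from $H^2$-regularity and duality.
The extensions to biharmonic problems \cite{ST19,ST21} again prove
approximation and stability results for reduced spaces.

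In the present paper, we keep only the inverse inequality, the abstract theory,
and one univariate approximation estimate for the \emph{full} spline space.
Parts (a)--(d) are replaced by two observations.

First, the $2^d$ contributions to the smoother can be added up exactly. The sum
consists of the mass term and one term for each coordinate direction, and each
of these is bounded from both sides by the triangle inequality and the inverse
inequality (Lemma~\ref{lem:smoother}). This makes (a), (b) and (c) unnecessary.

Second, a function $e$ which is orthogonal to the coarse space in the energy
scalar product satisfies
\[
    \norm{e}_{L_2}^2 \le \sum_{i=1}^d \norm{e-\Pi^{[i]}e}_{L_2}^2,
\]
where $\Pi^{[i]}$ is the univariate Ritz projector applied in the $i$th variable
(Theorem~\ref{thm:coarse}). In a suitable orthonormal basis, this inequality
holds coefficient by coefficient for reasons of sign. It replaces (d), and it
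involves no second derivatives, no dual problem on the cube and no induction on
$d$.

The tools in the second step have a long history. Univariate projectors were
used to study tensor product Galerkin methods in \cite{DDW}, and error
constants on rectangles were reduced to univariate ones in \cite{NYK}. For the
$L_2$-projector in place of the Galerkin projector, a similar bound is given in
\cite[Theorem~8]{BS}. On the coarse space, our basis is that of the fast
diagonalization method \cite{LRT,SaT}. We are not aware of an earlier use of
the sign argument.

The three ingredients that we keep are known, and we attribute them where they
are stated. We include their proofs, so that the only results taken for granted
are the spectral theorem for symmetric matrices and Poincar\'e's inequality on
an interval. The algorithm is unchanged, and we refer to \cite{HT} for its
implementation, cost and practical performance.

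Section~\ref{sec:preliminaries} fixes the setting and states the abstract
convergence theorem, whose proof is in the Appendix.
Section~\ref{sec:estimates} contains the estimates for splines, first in one and
then in $d$ dimensions. In Section~\ref{sec:convergence}, we analyze the
smoother and deduce the main result, Theorem~\ref{thm:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Spline spaces}

Let $d,p\in\mathbb N=\{1,2,\ldots\}$, and let $h=1/m$ with an even number
$m\in\mathbb N$. We write $S_{k,h}$ for the space of functions in
$C^{k-1}(0,1)$ which are polynomials of degree at most $k$ on each cell of the
uniform grid of size $h$. For $k=0$, these are the piecewise constants. For
$k\ge1$, differentiation maps $S_{k,h}$ onto $S_{k-1,h}$. The fine and coarse
spaces on $(0,1)$ and on $\Omega=(0,1)^d$ are
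\[
    S := S_{p,h}, \qquad S_c := S_{p,2h}\subset S, \qquad
    V := S\otimes\cdots\otimes S, \qquad
    V_c := S_c\otimes\cdots\otimes S_c .
\]
On both domains, $(\cdot,\cdot)$ and $\norm{\cdot}_0$ denote the scalar product
and the norm of $L_2$.

For a linear map $R:S\to S$, we let
$R^{[i]}:=I\otimes\cdots\otimes R\otimes\cdots\otimes I:V\to V$, with $R$ in
position $i$. A function in $V$ belongs to $S$ on every line parallel to the
$x_i$-axis. Hence univariate relations between scalar products or squared norms
can be applied on each such line and integrated over the other variables. We
call this applying them \emph{in direction $i$}.

\subsection{The model problem}

The Neumann problem for $-\Delta u+u=f$ in $\Omega$ has the bilinear form
\[
    a(u,v) := (u,v)+\sum_{i=1}^d(\partial_i u,\partial_i v).
\]
Its Galerkin discretization is the equation $Au=f$ for $u\in V$, where
$f\in V'$ and $A:V\to V'$ is defined by $\sprod{Au}{v}=a(u,v)$. For a
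self-adjoint, positive definite operator $B:V\to V'$, we put
$\norm{v}_B^2:=\sprod{Bv}{v}$ and use the same symbol for the induced operator
norm.

\subsection{The multigrid framework}
\label{sec:mg}

Let $L:V\to V'$ be self-adjoint and positive definite, and let $\tau>0$. One
step of the \emph{two-grid method} consists of $\nu$ smoothing steps
$u\leftarrow u+\tau L^{-1}(f-Au)$, followed by the update $u\leftarrow u+u_c$,
where $u_c\in V_c$ solves
\[
    a(u_c,v)=\sprod{f-Au}{v}\qquad\forall v\in V_c .
\]
With the $A$-orthogonal projector $T_c:V\to V_c$, the error is thus multiplied
by
\[
    E := (I-T_c)\,G^\nu, \qquad\text{where}\qquad G := I-\tau L^{-1}A .
\]
On a hierarchy of nested spaces, the \emph{V-cycle} and the \emph{W-cycle}
approximate $u_c$ by one and two recursive steps, respectively, starting from
zero. The problem on the coarsest level is solved exactly.

The following theorem is classical. The energy norm estimate goes back to
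Braess and Hackbusch \cite{BH} and McCormick \cite{McC}. The estimate in the
$L$-norm is \cite[Theorem~3]{HTZ}, which is the version used in \cite{HT}.

\begin{theorem}
    \label{thm:abstract}
    Suppose that, for some $C>0$,
    \begin{alignat}{2}
        \tau\norm{v}_A^2 &\le \norm{v}_L^2 &\qquad&\text{for all } v\in V,
        \label{eq:sp}\\
        \norm{e}_L^2 &\le C\norm{e}_A^2
        &&\text{for all } e\in V \text{ with } T_ce=0.
        \label{eq:ap}
    \end{alignat}
    Then, for every $\nu\in\mathbb N$,
    \[
        \norm{E}_A^2\le\frac{C}{C+2\tau\nu}
        \qquad\text{and}\qquad
        \norm{E}_L\le\frac{C}{\tau\nu}.
    \]
    If \eqref{eq:sp} and \eqref{eq:ap} hold with the same $\tau$ and $C$ on all
    levels above the coarsest one, the first bound also holds for the V-cycle
    and the W-cycle, with or without post-smoothing.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

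\section{Robust estimates in spline spaces}
\label{sec:estimates}

\subsection{Two estimates in one dimension}

Following \cite{TT,HT}, we set $\sigma:=12h^{-2}$ and
\[
    S_0 := \{u\in S : u^{(j)}(0)=u^{(j)}(1)=0 \text{ for all odd } j<p\}.
\]
The first estimate is the inverse inequality of Takacs and Takacs. The proof is
their induction, carried out directly on $(0,1)$.

\begin{lemma}[{\cite[Theorem~6.1]{TT}}]
    \label{lem:inverse}
    Every $u\in S_0$ satisfies $\norm{u'}_0^2\le\sigma\norm{u}_0^2$.
\end{lemma}
\begin{proof}
    Let $a_j:=\norm{u^{(j)}}_0$. On a cell of length $h$, the square of a linear
    function with slope $s$ has integral at least $s^2h^3/12$. Since $u^{(p-1)}$
    is piecewise linear, this gives $a_p\le\sqrt\sigma\,a_{p-1}$.
    For $1\le j<p$, one of the numbers $j-1$ and $j$ is odd, so
    $u^{(j-1)}u^{(j)}$ vanishes at $0$ and $1$. Integration by parts yields
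    \[
        a_j^2=-(u^{(j-1)},u^{(j+1)})\le a_{j-1}a_{j+1}.
    \]
    Therefore $a_{j+1}\le\sqrt\sigma\,a_j$ implies $a_j\le\sqrt\sigma\,a_{j-1}$,
    and we descend to $a_1\le\sqrt\sigma\,a_0$.
\end{proof}

The second estimate concerns the coarse grid. For $u\in H^1(0,1)$, let
$\Pi_0u\in S_{0,2h}$ consist of the mean values of $u$ on the coarse cells. For
$k\ge1$, the Ritz projection $\Pi_ku\in S_{k,2h}$ is the spline which has the
same integral over $(0,1)$ as $u$ and whose derivative is the $L_2$-projection
of $u'$ into $S_{k-1,2h}$. The next result and the idea of its proof are due to
Sande, Manni and Speleers.

\begin{lemma}[\cite{SMS19,SMS20}]
    \label{lem:approx}
    For all $k\ge0$ and $u\in H^1(0,1)$, we have
    $\norm{u-\Pi_ku}_0\le\frac{2h}{\pi}\norm{u'}_0$.
\end{lemma}
\begin{proof}
    For $k=0$, apply on each coarse cell $J$ Poincar\'e's inequality
    $\norm{u-\bar u}_{L_2(J)}\le\frac{|J|}{\pi}\norm{u'}_{L_2(J)}$, where
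    $\bar u$ is the mean value over $J$. For $k\ge1$, let $g:=u-\Pi_ku$ and
    $z(x):=\int_0^xg$. By the definition of $\Pi_k$, we have $z(0)=z(1)=0$,
    $g'\perp S_{k-1,2h}$ and $\norm{g'}_0\le\norm{u'}_0$. The statement for
    $k-1$, applied to $z$, gives
    \[
        \norm{g}_0^2=-(g',z)=-(g',z-\Pi_{k-1}z)
        \le\norm{u'}_0\,\frac{2h}{\pi}\norm{g}_0 . \qedhere
    \]
\end{proof}

\subsection{The coarse-grid estimate in arbitrary dimensions}

From now on, $\Pi:S\to S_c\subset S$ is the restriction of $\Pi_p$. The
univariate constant $2h/\pi$ carries over to the Galerkin projector in $d$
dimensions without loss.

\begin{theorem}
    \label{thm:coarse}
    Every $e\in V$ with $T_ce=0$ satisfies
    \[
        \norm{e}_0^2\le\sum_{i=1}^d\norm{e-\Pi^{[i]}e}_0^2
        \le\frac{4h^2}{\pi^2}\norm{e}_A^2 .
    \]
\end{theorem}
\begin{proof}
    The right inequality is Lemma~\ref{lem:approx}, applied in each direction.
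    For the left one, choose by the spectral theorem an $L_2$-orthonormal basis
    $\psi_1,\ldots,\psi_{n_c}$ of $S_c$ and numbers $\lambda_k\ge0$ with
    $(s',\psi_k')=\lambda_k(s,\psi_k)$ for all $s\in S_c$. Extend it to an
    $L_2$-orthonormal basis $\psi_1,\ldots,\psi_n$ of $S$. For $u\in S$, we have
    $\Pi u\in S_c$, and $(u-\Pi u)'$ is orthogonal to the derivatives of all
    splines in $S_c$. Hence
    \begin{equation}
        \label{eq:basis}
        (u',\psi_k')=\lambda_k(\Pi u,\psi_k)\quad\text{if } k\le n_c,
        \qquad
        (\Pi u,\psi_k)=0\quad\text{if } k>n_c .
    \end{equation}
    The products $\psi=\psi_{k_1}\otimes\cdots\otimes\psi_{k_d}$ form an
    $L_2$-orthonormal basis of $V$. Fix one of them and put
    \[
        b:=(e,\psi),\qquad b_i:=(\Pi^{[i]}e,\psi)\quad\text{for } i=1,\ldots,d.
    \]
    We claim that $b\,b_i\le0$ for at least one $i$. If some $k_i>n_c$, then
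    $b_i=0$ by \eqref{eq:basis} in direction $i$. Otherwise $\psi\in V_c$, and
    \eqref{eq:basis}, applied in each direction, gives
    \[
        0=a(e,\psi)=b+\sum_{i=1}^d\lambda_{k_i}b_i .
    \]
    So $b,b_1,\ldots,b_d$ are neither all positive nor all negative, which
    proves the claim. For such an $i$ we have $b^2\le(b-b_i)^2$, and therefore
    \[
        b^2\le\sum_{i=1}^d(b-b_i)^2=\sum_{i=1}^d(e-\Pi^{[i]}e,\psi)^2 .
    \]
    Summing over all $\psi$ and using Parseval's identity completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Robustness of the multigrid method}
\label{sec:convergence}

\subsection{The subspace corrected mass smoother}

We recall the construction from \cite[Section~4]{HT}. Let $S_1$ be the
$L_2$-orthogonal complement of $S_0$ in $S$. For $\beta\in\{0,1\}$, let
$Q_\beta:S\to S_\beta$ be the $L_2$-orthogonal projector, and let $M_\beta$ and
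$K_\beta$ be the operators on $S_\beta$ which represent the forms $(u,v)$ and
$(u',v')$. For $\alpha\in\{0,1\}^d$, the operator
$Q_\alpha:=Q_{\alpha_1}\otimes\cdots\otimes Q_{\alpha_d}$ projects $V$ onto
$S_\alpha:=S_{\alpha_1}\otimes\cdots\otimes S_{\alpha_d}$. The restriction of
$a$ to $S_\alpha$ is represented by
\[
    M_{\alpha_1}\otimes\cdots\otimes M_{\alpha_d}
    +\sum_{i=1}^d M_{\alpha_1}\otimes\cdots\otimes K_{\alpha_i}
      \otimes\cdots\otimes M_{\alpha_d}.
\]
The local smoother $L_\alpha$ arises from this expression when $\sigma M_0$ is
substituted for every factor $K_0$, and the smoother is
$L:=\sum_\alpha Q_\alpha'L_\alpha Q_\alpha$. It is the self-adjoint, positive
definite operator with
\begin{equation}
    \label{eq:smoother}
    \norm{v}_L^2=\sum_{\alpha\in\{0,1\}^d}\Big(\norm{Q_\alpha v}_0^2
    +\sum_{i:\,\alpha_i=0}\sigma\norm{Q_\alpha v}_0^2
    +\sum_{i:\,\alpha_i=1}\norm{\partial_iQ_\alpha v}_0^2\Big).
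\end{equation}

Bounds of the following type, with unspecified constants, are derived in
\cite{HT} from the stability of the splitting; see also \cite[(4.6)]{T18}. In
fact, the inverse inequality alone suffices.

\begin{lemma}
    \label{lem:smoother}
    Every $v\in V$ satisfies
    \[
        \tfrac12\norm{v}_A^2\le\norm{v}_L^2
        \le2\norm{v}_A^2+3d\sigma\norm{v}_0^2 .
    \]
\end{lemma}
\begin{proof}
    Fix $i$ and $\beta\in\{0,1\}$. The functions $Q_\alpha v$ with
    $\alpha_i=\beta$ add up to $Q_\beta^{[i]}v$. Any two of these multiindices
    differ in a position $j\ne i$. Since $S_0\perp S_1$, integration over $x_j$
    shows that the two functions are $L_2$-orthogonal, and that so are their
    derivatives with respect to $x_i$. Summing first over $\alpha$ in
    \eqref{eq:smoother}, we thus obtain
    \begin{equation}
        \label{eq:sum}
        \norm{v}_L^2=\norm{v}_0^2+\sum_{i=1}^d
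        \Big(\sigma\norm{Q_0^{[i]}v}_0^2+\norm{\partial_iQ_1^{[i]}v}_0^2\Big).
    \end{equation}
    To estimate the $i$th term, write $v=v_0+v_1$ with
    $v_\beta:=Q_\beta^{[i]}v$. Then $\norm{v_0}_0\le\norm{v}_0$, and
    $\norm{\partial_iv_0}_0^2\le\sigma\norm{v_0}_0^2$ by Lemma~\ref{lem:inverse}
    in direction $i$. Applying $\norm{x\pm y}_0^2\le2\norm{x}_0^2+2\norm{y}_0^2$
    to $\partial_iv=\partial_iv_0+\partial_iv_1$ and to
    $\partial_iv_1=\partial_iv-\partial_iv_0$, we find
    \[
        \tfrac12\norm{\partial_iv}_0^2
        \le\sigma\norm{v_0}_0^2+\norm{\partial_iv_1}_0^2
        \le2\norm{\partial_iv}_0^2+3\sigma\norm{v}_0^2 .
    \]
    Inserting this into \eqref{eq:sum} gives both bounds.
\end{proof}

\subsection{The convergence theorem}

\begin{theorem}
    \label{thm:main}
    Let $d,p\in\mathbb N$ and $h=1/m$ with $m$ even. Consider the two-grid
    method for the model problem of Section~\ref{sec:preliminaries} with the
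    smoother \eqref{eq:smoother}, where $\sigma=12h^{-2}$. For every
    $\tau\in(0,\frac12]$ and every $\nu\in\mathbb N$,
    \[
        \norm{E}_A\le q:=\Big(\frac{2+15d}{2+15d+2\tau\nu}\Big)^{1/2}<1
        \qquad\text{and}\qquad
        \norm{E}_L\le\frac{2+15d}{\tau\nu}.
    \]
    In particular, the rate $q$ is independent of $h$ and $p$. On a hierarchy
    of dyadically refined uniform grids, with this smoother on every level above
    the coarsest one, the V-cycle and the W-cycle also reduce the energy norm of
    the error at least by the factor $q$.
\end{theorem}
\begin{proof}
    The lower bound in Lemma~\ref{lem:smoother} gives \eqref{eq:sp} for
    $\tau\le\frac12$. If $T_ce=0$, then the upper bound and
    Theorem~\ref{thm:coarse} give
    \[
        \norm{e}_L^2
        \le\Big(2+3d\cdot\frac{12}{h^2}\cdot\frac{4h^2}{\pi^2}\Big)\norm{e}_A^2
        \le(2+15d)\norm{e}_A^2 ,
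    \]
    which is \eqref{eq:ap} with $C=2+15d$. These constants are the same on all
    levels, so Theorem~\ref{thm:abstract} applies.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem~10]{HT}, together with the rate
$\mathcal O(1/\nu)$ in the $L$-norm which the proof given there provides. It
also bounds the influence of the dimension, which was left unquantified in
\cite{HT}: for $\tau=\frac12$ and $\nu=1$, we have $q^2=1-1/(3+15d)$, so the
number of iterations for a fixed reduction of the energy error grows at most
linearly in $d$. That a single smoothing step and the V-cycle are covered is
owed to the classical Theorem~\ref{thm:abstract}. We make no claim about the
tuned parameters used in the experiments of \cite{HT}, where $\tau=1$ and
$\sigma<12h^{-2}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section*{Appendix}

For completeness, we give the standard argument behind the abstract theorem,
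cf.~\cite{BH,McC,HTZ}.

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
    For an initial error $v\in V$, let
    \[
        w:=G^\nu v,\qquad e:=(I-T_c)w=Ev,\qquad r:=\norm{L^{-1}Aw}_L .
    \]
    By orthogonality and \eqref{eq:ap},
    $\norm{e}_A^2=\sprod{Aw}{e}\le r\norm{e}_L\le r\sqrt C\norm{e}_A$. Hence
    \begin{equation}
        \label{eq:app1}
        \norm{e}_A^2\le Cr^2\qquad\text{and}\qquad\norm{e}_L\le Cr .
    \end{equation}
    Let $c_j$ be the coefficients of $v$ in an $L$-orthonormal basis of
    eigenvectors of $\tau L^{-1}A$. By \eqref{eq:sp}, the eigenvalues $t_j$ lie
    in $(0,1]$. We have $\norm{v}_L^2=\sum_jc_j^2$,
    $\norm{v}_A^2=\tau^{-1}\sum_jt_jc_j^2$, and
    \[
        \tau^2r^2=\sum_jt_j^2(1-t_j)^{2\nu}c_j^2,
        \qquad
        \norm{w}_A^2+2\tau\nu r^2
        =\tau^{-1}\sum_j(1+2\nu t_j)(1-t_j)^{2\nu}\,t_jc_j^2 .
    \]
    For $t\in[0,1]$ and $k\in\mathbb N$, Bernoulli's inequality gives
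    $(1+kt)(1-t)^k\le(1-t^2)^k\le1$. Taking $k=\nu$ and $k=2\nu$, we obtain
    \begin{equation}
        \label{eq:app2}
        \tau\nu r\le\norm{v}_L\qquad\text{and}\qquad
        \norm{w}_A^2+2\tau\nu r^2\le\norm{v}_A^2 .
    \end{equation}
    The bound for $\norm{E}_L$ follows from \eqref{eq:app1} and \eqref{eq:app2}.

    Now let $\delta:=C/(C+2\tau\nu)$, so that $(1-\delta)C=2\tau\nu\delta$.
    Suppose that the coarse problem is solved with an error operator
    $F:V_c\to V_c$ satisfying $\norm{F}_A^2\le\delta$. The error after the
    coarse-grid correction is $e+FT_cw$. By orthogonality, \eqref{eq:app1} and
    \eqref{eq:app2},
    \[
        \norm{e+FT_cw}_A^2
        \le\norm{e}_A^2+\delta\big(\norm{w}_A^2-\norm{e}_A^2\big)
        \le\delta\big(\norm{w}_A^2+2\tau\nu r^2\big)
        \le\delta\norm{v}_A^2 .
    \]
    The two-grid method is the case $F=0$. For the V-cycle and the W-cycle, $F$
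    is the error operator of the next coarser level or its square, and the bound
    follows by induction over the levels. Post-smoothing preserves it because
    $\norm{G}_A\le1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
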